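# Random projection is a universal summary for robust concepts

Claude

*Autonomous unpublished manuscript*

**Abstract** A learner faced with a huge stimulus must shorten it before knowing which concept will matter. Arriaga and Vempala proposed random projection for this purpose, and showed that it preserves robust half-spaces, intersections of half-spaces and balls. Could a cleverer summary do much better on other concepts? We prove that it cannot, for any class that has no preferred directions. If some randomized map to $b$ bits, however nonlinear, preserves the $\ell$-robust concepts of a rotation-invariant class, then a rounded random projection with $b\cdot\mathrm{poly}(1/\ell)$ bits preserves its $2\ell$-robust concepts. The bound is linear in $b$ and independent of the number of attributes. For discrete attributes, the same holds with random sampling in place of projection. As an application, we show that the shortest summary for polynomial threshold functions of degree $d$ and small constant robustness has $\Theta(n^{1-1/d})$ bits.

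**Keywords** Learning · Robust concepts · Random projection · Sketching · One-way communication

## 1. Introduction

Perception discards most of what it receives, and it does so before learning begins. A child who sees an animal today may be asked next week whether it was a bird, whether it was dangerous, or whether it was young. Whatever she has kept must serve for questions that she has not yet heard. What should she keep?

Arriaga and Vempala (2006) suggested that she may keep a few random linear combinations of the attributes. Their reason is that natural concepts are *robust*: a small change to an example leaves its label alone. They proved that a short random projection preserves robust half-spaces, intersections of half-spaces and balls, and that one layer of randomly weighted neurons can compute it. On this evidence they proposed random projection as a concept-independent first stage of learning.

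In those three cases the label is determined by a few inner products or distances, which are exactly what random projection is known to preserve. For other concepts there is no evident reason to prefer it. A first stage could hash its input, match it against a codebook, or pass it through a deep network. Such a summary might be exponentially shorter than any adequate projection.

Our main result, Theorem 3, rules this out for every concept class that is closed under rotations. *If any summary of $b$ bits preserves the class, then so does random projection to $O(b)$ dimensions, with each coordinate rounded to $O(1)$ bits.* The projection needs slightly more robustness than the original summary, and the constants depend only on this slack and on the error. We assume nothing else about the concepts, and nothing about the form of the summary. Thus a single procedure, given only its length and precision, is nearly optimal for all these classes at once.

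The model is defined in Section 2. Section 3 contains the main tool, which says that $b$ bits about a shuffled and slightly padded string predict no better than $O(b)$ randomly chosen letters of the string. In Section 4 we deduce that random sampling is universal for discrete attributes and that random projection is universal for real ones. For classes closed under adding irrelevant attributes, neurons with independent $\pm1$ weights suffice. Finally, we take up the question of Arriaga and Vempala about robust polynomial threshold functions, and determine the length of their shortest summary.

### 1.1. Related work

Random projection is known to be optimal for particular tasks, notably preserving distances and inner products (Larsen & Nelson, 2017; Alon & Klartag, 2017). There are also general theorems that replace nonlinear sketches by linear ones. Those of Li, Nguyen and Woodruff (2014) and Hosseini, Lovett and Yaroslavtsev (2019) require a sketch that survives a long sequence of additive updates. That of Andoni, Krauthgamer and Razenshteyn (2015) concerns distance estimation in normed spaces. Kannan, Mossel and Yaroslavtsev (2016) conjectured an equivalence between one-way communication and linear sketching over $\mathbb F_2$. Our result has a similar form, but uses robustness and rotational symmetry and does not bear on that conjecture.

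The closest earlier results are the lower bounds for Boolean hidden matching (Gavinsky et al., 2007), hidden hypermatching (Verbin & Yu, 2011) and hidden partition (Doriguello & Montanaro, 2020). Bun et al. (2026) recently determined the classical one-way complexity of the last problem. In these problems a fixed predicate is applied to hidden disjoint blocks of a string. Theorem 1 allows an arbitrary joint distribution of string and label. The permutation-invariant functions of Ghazi, Kamath and Sudan (2016) are a different notion: they depend only on counts, whereas our individual concepts need have no symmetry.

Our proof compares a channel with an erasure channel, one coordinate at a time. This method goes back to Evans and Schulman (1999); see Polyanskiy and Wu (2017). A direct use of it would reveal too much about the input of the summary. The new step is to compensate for erased attributes by *replicating* the surviving ones, in a way that leaves this input unchanged.

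## 2. The model

Examples lie in the unit ball $B_n$ of $\mathbb R^n$, and a concept is a function $f:\mathbb R^n\to\{-1,1\}$. All maps are assumed measurable. The first definition is that of Arriaga and Vempala.

**Definition 1.** A point $x\in B_n$ is *$\ell$-robust* for $f$ if $f(y)=f(x)$ whenever $\|y-x\|\le\ell$. A pair $(f,\mathcal D)$ is $\ell$-robust if the distribution $\mathcal D$ is concentrated on such points.

For a label $Y\in\{-1,1\}$ and an observation $O$, let $\mathrm{err}(Y\mid O)$ be the least probability of error in predicting $Y$ from $O$. Let $\mathrm{mse}(Y\mid O)$ be the least value of $\mathsf E(Y-\psi(O))^2$ over predictors $\psi$ with values in $[-1,1]$. Randomizing the predictor lowers neither quantity. With $M=\mathsf E[Y\mid O]$, we have $\mathrm{err}=(1-\mathsf E|M|)/2$ and $\mathrm{mse}=1-\mathsf EM^2$. Since $(\mathsf E|M|)^2\le\mathsf EM^2\le\mathsf E|M|$,

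$$2\,\mathrm{err}\le\mathrm{mse}\le4\,\mathrm{err}\,(1-\mathrm{err}).\tag{1}$$

**Definition 2.** A *$b$-bit summary* is a random map $S_\omega:B_n\to\{0,1\}^b$, whose seed $\omega$ is independent of the example. It *$(\ell,\epsilon)$-preserves* a class $\mathcal C$ if

$$\mathrm{err}\big(f(x)\mid\omega,S_\omega(x)\big)\le\epsilon,\qquad x\sim\mathcal D,$$

for every $\ell$-robust pair $(f,\mathcal D)$ with $f\in\mathcal C$.

The summary may be designed for the class, and there is no limit on the cost of computing it. It may not depend on the target concept or the distribution.

A class is *rotation-invariant* if it is closed under composition with orthogonal maps. Examples are half-spaces, intersections of $t$ half-spaces, balls, ellipsoids, polynomial threshold functions of a given degree, and fully connected networks of a given architecture.

We also consider examples in $\Sigma^n$, for an alphabet $\Sigma$ of $q\ge2$ letters. Here a string is $\ell$-robust if changing at most $\ell n$ letters cannot change its label. A class is *permutation-invariant* if it is closed under reordering the attributes. Definition 2 carries over unchanged.

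Throughout, $b\ge1$, $\ell\ge0$, $0\le\epsilon\le1/2$ and $0<\delta,\Delta\le1/2$.

### 2.1. Connection to existing models

A summary is the same thing as a public-coin one-way protocol in which the sender holds a robust example and the receiver holds the concept. This follows from a standard minimax argument.

**Lemma 1.** *If a $b$-bit summary $(\ell,\epsilon)$-preserves $\mathcal C$, then each $f\in\mathcal C$ has a randomized decoder that errs with probability at most $\epsilon$ on every $\ell$-robust point.*

**Proof:** Describe a decoder by its expected output $\psi(\omega,s)\in[-1,1]$. These functions form a convex, weak\*-compact subset of $L^\infty$. The error at $x$ is $(1-f(x)\,\mathsf E\psi(\omega,S_\omega(x)))/2$, which is affine and weak\*-continuous in $\psi$. The minimax theorem gives a suitable decoder for each finite set of robust points, and compactness gives one for all of them. □

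In particular, the error can be reduced by a majority vote over independent copies of the summary.

## 3. The main tool: a comparison with sampling

We begin with two lemmas about a hidden set $T$ that is observed through random elements. For a function $F$, write $F_T$ for its average over $T$. The first lemma says that one element is only weakly correlated with $T$, even after conditioning on an unlikely event. It is a weighted form of the level-one inequality (Talagrand, 1996).

**Lemma 2.** *Let $T_0$ be a random subset of an $m$-element set, with a permutation-invariant distribution and $|T_0|\ge h\ge1$. Let $T$ be a random subset with $\mathsf P(T=A)\le e^\beta\,\mathsf P(T_0=A)$ for all $A$, and let $J$ be a uniform element of $T$. Then for every real function $F$,*

$$\mathrm{Var}(F_T)\le\frac{72(\beta+1)m}{h^2}\,\mathsf EF(J)^2 .$$

**Proof:** The membership indicators of a uniform subset of fixed size are negatively associated (Joag-Dev & Proschan, 1983). So the Hoeffding and Chernoff bounds apply to their nonnegative linear combinations. Let $\bar F$ be the average of $F$ over all $m$ elements, and let $\|F\|^2=\sum_jF(j)^2$. Conditioning on $|T_0|$, and then passing from $T_0$ to $T$, we get for every $F\ge0$ and every set $H$

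$$\mathsf P(|F_T-\bar F|>u)\le2e^{\beta-2u^2h^2/\|F\|^2},\tag{2}$$

$$\mathsf P\Big(\frac{|T\cap H|}{|T|}\le\frac{3|H|}{4m}\Big)\le e^{\beta-h|H|/(32m)}.\tag{3}$$

Integrating (2), capped at 1, gives $\mathsf E(F_T-\bar F)^2\le(\beta+1)\|F\|^2/h^2$. Splitting a general $F$ into its positive and negative parts, we obtain

$$\mathrm{Var}(F_T)\le2(\beta+1)\|F\|^2/h^2.\tag{4}$$

Now let $H=\{j:\mathsf P(J=j)<1/(2m)\}$. The mean of $|T\cap H|/|T|$ is at most $|H|/(2m)$. By Markov's inequality, the left side of (3) is at least $1/3$. Hence $|H|\le36(\beta+1)m/h$.

Write $F=F'+F''$, with $F'$ supported on $H$ and $F''$ on its complement. By Cauchy–Schwarz, $(F'_T)^2\le(|H|/h)\,(F'^2)_T$. Thus

$$\mathrm{Var}(F'_T)\le\frac{36(\beta+1)m}{h^2}\,\mathsf EF'(J)^2 .$$

Also $\|F''\|^2\le2m\,\mathsf EF''(J)^2$, so (4) gives the same bound for $F''$ with 4 in place of 36. The variance of a sum of two terms is at most twice the sum of their variances, and the lemma follows. □

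The second lemma says that, under such a bound, $g$ elements are worth almost $g$ times as much as one.

**Lemma 3.** *Let $Y\in\{-1,1\}$ and $T$ be jointly distributed, with $|T|\ge g\ge2$. Given $(Y,T)$, let $J_1,\dots,J_g$ be a uniform list of distinct elements of $T$. Suppose that $\mathrm{Var}(F_T)\le\lambda\,\mathsf EF(J_1)^2$ for every $F$. Put $\gamma_s=\mathrm{Var}(\mathsf E[Y\mid J_1,\dots,J_s])$. Then*

$$\gamma_1\le\lambda\qquad\text{and}\qquad\gamma_g\ge\frac{g\gamma_1}{1+g\lambda}.$$

**Proof:** Assume $\gamma_1>0$ and take $F(j)=\mathsf E[Y\mid J_1=j]-\mathsf EY$. Then $\mathsf EF_T=0$ and

$$\gamma_1=\mathsf EF(J_1)^2=\mathrm{Cov}(Y,F(J_1))=\mathrm{Cov}(Y,F_T)\le\sqrt{\lambda\gamma_1}.$$

This proves the first claim. Next,

$$\mathsf E[F(J_1)F(J_2)\mid T]=\frac{|T|\,(F_T)^2-(F^2)_T}{|T|-1}\le(F_T)^2 .$$

So $A=\sum_{s\le g}F(J_s)$ satisfies $\mathsf EA^2\le g\gamma_1+g^2\lambda\gamma_1$. Finally,

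$$g\gamma_1=\mathrm{Cov}(Y,A)=\mathrm{Cov}(\mathsf E[Y\mid J_1,\dots,J_g],A)\le\sqrt{\gamma_g\,\mathsf EA^2},$$

which gives the second claim. □

Fix an alphabet $\Sigma$ of $q\ge2$ letters and integers $n_0,h\ge1$, and put $N=n_0+3qh$. A *random padding* is a string of length $3qh$ chosen as follows. Single out a letter $a_0$. For the letters $a\ne a_0$, choose $w_a$ independently and uniformly from $\{2h,\dots,3h-1\}$. Choose $w_{a_0}$ so that $\sum_aw_a=3qh$; then $w_{a_0}\ge2h$ as well. The padding consists of $w_a$ copies of each letter $a$, in uniformly random order.

**Theorem 1 (Comparison).** *Let $X\in\Sigma^{n_0}$ and $Y\in\{-1,1\}$ have any joint distribution. Append an independent random padding to $X$, and apply an independent uniform permutation $\pi$ of the $N$ positions to obtain $Z\in\Sigma^N$. Put*

$$\rho=N/h,\qquad L=b+\delta^{-2}+\ln(q\rho),$$

*and let $k\ge10^6q\rho^2L$ be an integer. Let $I$ be an independent uniform subset of $[n_0]$ of size $\min(k,n_0)$. Then for every $S:\Sigma^N\to\{0,1\}^b$,*

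$$\mathrm{mse}(Y\mid I,X_I)\le\mathrm{mse}(Y\mid\pi,S(Z))+\delta .$$

The idea is as follows. For each attribute $i$, the permutation supplies one *pointer*, namely a position of $Z$ that holds the letter $X_i$. We go through the attributes in turn. Usually we take the pointer away, but with probability slightly above $1/g$ we supply $g$ pointers instead. By Lemma 3 this is a fair exchange. At the end only a few attributes have pointers, and anyone who knows those attributes can simulate the whole observation.

**Proof:** If $k\ge n_0$ there is nothing to prove, since $(\pi,Z)$ can be generated from $X$. Assume $k<n_0$, and set

$$\alpha=10^{-5},\qquad g=\Big\lfloor\frac{\alpha h}{q\rho L}\Big\rfloor,\qquad\theta=\frac1{2\rho},\qquad p=\frac{1+\theta}{g}.$$

Since $\rho h=N>k$, we have $2\le g\le h$. Also $p<1$ and $pN\le3q\rho^2L/\alpha\le k/2$.

*The stages.* Let $m_1,\dots,m_{n_0}$ be independent of each other and of everything so far, with $m_i=g$ with probability $p$ and $m_i=0$ otherwise. Put

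$$D_{a,t}=\sum_{i\le t:\ X_i=a}(m_i-1).$$

Let $\mathcal G_t$ be the event that $|D_{a,s}|\le h$ for all letters $a$ and all $s\le t$. Each summand has mean $\theta$ and variance at most $3g/2$, and $\theta n_0\le h/2$. Condition on $X$, apply Kolmogorov's maximal inequality for each letter, and sum over the letters. This gives

$$\mathsf P(\mathcal G_{n_0}^c)\le6gN/h^2\le3\alpha\delta^2.\tag{5}$$

At stage $t$, attribute $i$ receives a list of $m_i$ pointers if $i\le t$, and one pointer if $i>t$. Given $X,Y,Z$ and the $m_i$, the pointers of attribute $i$ are drawn uniformly from the positions of $Z$ that hold $X_i$. The drawing is without replacement across all attributes.

Stage 0 is always feasible. Stage $t\ge1$ is feasible on $\mathcal G_{t-1}$. Indeed, once the attributes other than $t$ are served, the number of unused positions holding $a$ is

$$w_a-D_{a,t-1}+\mathbf 1\{X_t=a\}\ \ge\ h\ \ge\ g.\tag{6}$$

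Let $O_t$ consist of $S(Z)$ and all the pointer lists at stage $t$. Define

$$v_t=\min_\psi\ \mathsf E\big[\mathbf 1_{\mathcal G_t}\,(Y-\psi(O_t))^2\big].$$

The pointers at stage 0 have the same joint distribution with $(X,Y,Z)$ as $\pi(1),\dots,\pi(n_0)$. Given these values, the rest of $\pi$ is independent of $(Y,Z)$, because the padding is in random order. Therefore $v_0=\mathrm{mse}(Y\mid\pi,S(Z))$.

*One exchange.* Fix $t\ge1$ and condition on $\mathcal G_{t-1}$. Let $W$ denote the pointer lists of all attributes except $t$. The distribution of $(X,Y,Z,W)$ is the same at stages $t-1$ and $t$, and $m_t$ is independent of these variables.

Call a position *free* if it does not occur in $W$. Summing the counts in (6) shows that at most $4qh+1\le5qh$ positions are free. Let $T$ be the set of free positions that hold $X_t$, so that $|T|\ge h$. At both stages, the pointers of attribute $t$ form a uniform list of distinct elements of $T$.

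The event $\mathcal G_{t-1}$ is determined by $X$ and $W$. Given $(X,Y,w,W)$, all arrangements of the remaining letters on the free positions are equally likely. Hence, given only $W$ and $\mathcal G_{t-1}$, the distribution of $T$ is invariant under permutations of the free positions.

Now condition also on the value $s$ of $S(Z)$. This multiplies probabilities by at most $e^\beta$, where

$$\beta=-\ln\mathsf P(S(Z)=s\mid W,\mathcal G_{t-1}).$$

By Lemma 2, we may apply Lemma 3 to the conditional distribution with

$$\lambda=360(\beta+1)q/h .$$

Let $\gamma_1,\gamma_g$ be the resulting quantities, and let $\sigma^2$ be the conditional variance of $Y$. All three are functions of $(W,s)$. Since $\mathcal G_t\subseteq\mathcal G_{t-1}$,

$$v_{t-1}=\mathsf E[\mathbf 1_{\mathcal G_{t-1}}(\sigma^2-\gamma_1)],\qquad v_t\le\mathsf E[\mathbf 1_{\mathcal G_{t-1}}(\sigma^2-p\gamma_g)].$$

Lemma 3 gives $p\gamma_g\ge\gamma_1(1+\theta)/(1+g\lambda)$, which is at least $\gamma_1$ when $g\lambda\le\theta$. In the remaining case we use $\gamma_1\le\lambda$. Thus

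$$v_t-v_{t-1}\le\mathsf E\big[\lambda\,\mathbf 1\{g\lambda>\theta\}\ \big|\ \mathcal G_{t-1}\big].$$

The inequality $g\lambda>\theta$ forces $\beta+1>L/(720\alpha)>100L$. Since $S$ has at most $2^b$ values, $\mathsf P(\beta>b+u\mid\mathcal G_{t-1})\le e^{-u}$. Integrating this tail and summing over $t$, we get

$$v_{n_0}-v_0\le360\,q\rho\,(100L+1)\,e^{b+1-100L}\le\delta/2.\tag{7}$$

The last step uses $q\rho e^b\le\delta e^L$ and $L\ge1$.

*The simulation.* Let $I'=\{i:m_i=g\}$. Let $\nu_a$ be the number of occurrences of $a$ in $X$, so that $c_a=\nu_a+w_a$ is the number in $Z$.

From $(I',X_{I'},c)$ alone, one can draw a uniform string with letter counts $c$, apply $S$, and draw $g$ pointers for each $i\in I'$. On $\mathcal G_{n_0}$, this reproduces the conditional distribution of $O_{n_0}$ given $(X,Y,w,I')$. Apply the predictor that attains $v_{n_0}$, and predict 0 if the construction is infeasible. The mean squared error is at most $v_{n_0}+4\mathsf P(\mathcal G_{n_0}^c)$.

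Next we dispense with $c$. Let $\nu'_a$ count the occurrences of $a$ in $X_{I'}$, and let $w'$ be a fresh copy of $w$. For $a\ne a_0$ put $\hat c_a=\lfloor\nu'_a/p\rfloor+w'_a$, and choose $\hat c_{a_0}$ so that the total is $N$. Given $(X,Y,I')$, the total variation distance between $c$ and $\hat c$ is at most $\sum_a|\lfloor\nu'_a/p\rfloor-\nu_a|/h$. Its expectation is at most

$$\frac1h\sum_a\Big(\sqrt{\nu_a/p}+1\Big)\le\frac{\sqrt{qNg}+q}{h}\le(\sqrt\alpha+\alpha)\delta.\tag{8}$$

Using $\hat c$ in place of $c$ adds at most four times this amount to the mean squared error.

Finally, $I'$ can be generated as a subset of $I$. Draw its size from the binomial distribution, and take a uniform subset of $I$ of that size. If the size exceeds $k$, predict 0. By Chebyshev's inequality this has probability at most $2/k\le\alpha\delta$. Together with (5), (7) and (8), this gives

$$\mathrm{mse}(Y\mid I,X_I)\le v_0+\delta/2+4(\sqrt\alpha+5\alpha)\delta\le v_0+\delta.\qquad\square$$

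## 4. Replacing an arbitrary summary by a random one

The reductions in this section rest on two observations:

1. Robustness lets us overwrite a small fraction of the attributes with a random padding.
2. Invariance lets us shuffle the result without leaving the concept class.

### 4.1. Discrete attributes

**Theorem 2.** *Let $\mathcal C$ be a permutation-invariant class on $\Sigma^n$ that is $(\ell,\epsilon)$-preserved by some $b$-bit summary. Then for some*

$$k=O\Big(\frac{q^3}{\Delta^2}\Big(b+\frac1{\delta^2}+\log\frac q\Delta\Big)\Big),$$

*the summary that keeps $\min(k,n)$ uniformly chosen attributes $(\ell+\Delta,\ 2\epsilon(1-\epsilon)+\delta)$-preserves $\mathcal C$.*

**Proof:** Let $h=\lfloor\Delta n/(3q)\rfloor$. If $h=0$, then $n\le k$ and we keep every attribute. Otherwise take $N=n$ and $n_0=n-3qh$, so that $\rho\le6q/\Delta$.

Let $(f,\mathcal D)$ be $(\ell+\Delta)$-robust, with $f\in\mathcal C$. Draw $x\sim\mathcal D$ and put $Y=f(x)$. Let $V$ be a uniform permutation, and let $X$ consist of the first $n_0$ letters of $Vx$. Form $Z$ as in Theorem 1.

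The string $Z$ differs from $\pi Vx$ in at most $\Delta n$ places. So it is $\ell$-robust, with label $Y$, for the concept $f\circ(\pi V)^{-1}\in\mathcal C$. Applying the hypothesis for each fixed $(V,\pi)$, and then (1), we obtain

$$\mathrm{mse}(Y\mid V,\pi,\omega,S_\omega(Z))\le4\epsilon(1-\epsilon).$$

Apply Theorem 1 for each fixed $(V,\omega)$, average, and use (1) again. This gives $\mathrm{err}(Y\mid V,I,X_I)\le2\epsilon(1-\epsilon)+\delta$. This observation consists of a uniform set of $\min(k,n_0)$ attributes of $x$, their values, and irrelevant randomness. Further attributes can only help. □

For binary attributes and $\Delta=\ell$, the overhead $\ell^{-2}$ is necessary. The majority concept has a one-bit summary, while distinguishing densities $1/2\pm3\ell$ takes $\Omega(\ell^{-2})$ samples when $n$ is large.

### 4.2. Real attributes

Put $K=\sqrt{8\ln(4000/(\delta\Delta^2))}$. Let $\Sigma$ be the set of multiples of $\Delta/4$ with absolute value at most $K+\Delta/4$. It has $q=O(K/\Delta)$ elements. Let $Q$ round a real number to the nearest element of $\Sigma$.

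**Rounded Projection:**

1. Choose a uniformly random orthonormal system of $k$ vectors in $\mathbb R^n$. Multiply them by $\sqrt n$ to get $r_1,\dots,r_k$.
2. Summarize $x$ by $(Q(r_1\cdot x),\dots,Q(r_k\cdot x))$.

For a sufficiently large absolute constant $C$, we take

$$k=\Big\lceil C\,\frac{b+\delta^{-2}}{\Delta^7}\,\ln^5\frac2{\delta\Delta}\Big\rceil.\tag{9}$$

We state the reduction in a form that also covers independent weights. Let $U:\mathbb R^n\to\mathbb R^N$ be a linear isometry. A concept $f'$ is a *copy of $f$ along $U$* if, for every $\ell$, the map $U$ takes $\ell$-robust points of $f$ to $\ell$-robust points of $f'$ with the same label. For instance, $f\circ U^T$ is a copy.

**Lemma 4.** *Let $A$ be a random $N\times n$ matrix with rows $r_1,\dots,r_N$, and let $U$ be a linear isometry determined by $A$. Assume that*

*(a) the rows are exchangeable;*

*(b) $\mathsf E\exp((r_1\cdot x)^2/4)\le\sqrt2$ for every $x\in B_n$;*

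*(c) $\mathsf P(\|Ax/\sqrt N-Ux\|>\Delta/4)\le\delta/16$ for every $x\in B_n$.*

*Let $(f,\mathcal D)$ be $(\ell+\Delta)$-robust. Suppose that a $b$-bit summary $(\ell,\epsilon)$-preserves a class in $\mathbb R^N$ that contains a copy of $f$ along every linear isometry. Then, for $x\sim\mathcal D$ independent of $A$ and $k$ as in (9),*

$$\mathrm{err}\big(f(x)\ \big|\ (r_i,Q(r_i\cdot x))_{i\le\min(k,N)}\big)\le2\epsilon(1-\epsilon)+\delta .$$

**Proof:** Put $\eta=(\Delta/(12K))^2$, $h=\lfloor\eta N/(3q)\rfloor$ and $n_0=N-3qh$. Let $Y=f(x)$, $y=Ax$ and $X=(Q(y_1),\dots,Q(y_{n_0}))$. Append a random padding to $X$, empty if $h=0$, and divide by $\sqrt N$ to obtain $\tilde x\in\mathbb R^N$.

We first show that $\tilde x$ is close to $Ux$. Put $e_i=|y_i|\,\mathbf 1\{|y_i|>K\}$. Then $|y_i-\sqrt N\tilde x_i|$ is at most $\Delta/4+e_i$ for $i\le n_0$, and at most $3K+e_i$ for the remaining indices, of which there are at most $\eta N$. Hence

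$$\|y/\sqrt N-\tilde x\|\le\Delta/4+3K\sqrt\eta+\|e\|/\sqrt N=\Delta/2+\|e\|/\sqrt N .$$

Since $e_i^2\le8\exp(y_i^2/4-K^2/8)$, condition (b) gives $\mathsf E\,e_i^2\le12\exp(-K^2/8)$. By Markov's inequality, $\|e\|/\sqrt N\le\Delta/4$ except with probability $\delta/16$. Together with (c), this gives an event of probability at least $1-\delta/8$ on which $\|\tilde x-Ux\|\le\Delta$. Call it the good event.

If $h=0$, then $N<3q/\eta\le k$. The decoder knows $U$ and $\tilde x$, and $f(U^T\tilde x)=Y$ on the good event. So assume $h\ge1$. Then $\rho=N/h\le6q/\eta=O(K^3/\Delta^3)$, and (9) meets the requirement of Theorem 1.

Let $Z=\sqrt N\,\pi\tilde x\in\Sigma^N$, and let $z$ be the point of $B_N$ nearest to $Z/\sqrt N$. Since $\pi Ux\in B_N$, on the good event we have $\|z-\pi Ux\|\le\Delta$. So $z$ is $\ell$-robust, with label $Y$, for the copy of $f$ along $\pi U$. For each $(A,\pi)$, apply the hypothesis to the distribution of $z$ conditioned on the good event. We get

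$$\mathrm{err}(Y\mid A,\pi,\omega,S_\omega(z))\le\epsilon+\delta/8 .$$

By (1), the corresponding mean squared error is at most $4\epsilon(1-\epsilon)+\delta/2$.

For fixed $(A,\omega)$, the value $S_\omega(z)$ is a $b$-bit function of $Z$. Theorem 1 and (1) therefore give

$$\mathrm{err}(Y\mid A,I,X_I)\le2\epsilon(1-\epsilon)+\delta .$$

The rows outside $I$ carry no further information about $x$. By (a), the rows in $I$ are distributed as the first $\min(k,n_0)$ rows. □

We can now prove the main result.

**Theorem 3 (Universality of random projection).** *Let $\mathcal C$ be a rotation-invariant class in $\mathbb R^n$ that is $(\ell,\epsilon)$-preserved by some $b$-bit summary. Then Rounded Projection to $\min(k,n)$ dimensions, with $k$ as in (9), $(\ell+\Delta,\ 2\epsilon(1-\epsilon)+\delta)$-preserves $\mathcal C$.*

**Proof:** Apply Lemma 4 with $N=n$, with $U$ a uniformly random orthogonal matrix, and with $A=\sqrt n\,U$. The class contains the required copies by invariance. Conditions (a) and (c) are immediate. For (b),

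$$\mathsf E(r_1\cdot x)^{2j}=\frac{(2j-1)!!\ n^j\,\|x\|^{2j}}{n(n+2)\cdots(n+2j-2)}\le(2j-1)!!.$$

So the even moments are at most those of a standard normal variable $G$, for which $\mathsf Ee^{G^2/4}=\sqrt2$. □

The same guarantee holds for unrounded projection by a Gaussian matrix, since Gram–Schmidt orthogonalization recovers an orthonormal projection from it. The loss in the error can also be removed.

**Corollary 1.** *Let $0<\ell\le1/2$. If some $b$-bit summary $(\ell,1/10)$-preserves a rotation-invariant class, then a rounded projection with $O(b\,\ell^{-7}\log^6(1/\ell))$ bits $(2\ell,1/10)$-preserves it.*

**Proof:** By Lemma 1 and a majority vote, five independent copies of the summary have error below $1/100$. Apply Theorem 3 with $\Delta=\ell$ and $\delta=1/20$. Each coordinate takes $O(\log(1/\ell))$ bits. □

### 4.3. Neurons with independent weights

Call a sequence of classes $\mathcal C_n$ in $\mathbb R^n$ *closed under embeddings* if, for all $N\ge n$, the class $\mathcal C_N$ contains a copy of every $f\in\mathcal C_n$ along every linear isometry. This holds for half-spaces, their intersections, polynomial threshold functions and fully connected networks, by taking $f\circ U^T$. It holds for balls by mapping the center and keeping the radius.

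**Theorem 4.** *Let $(\mathcal C_n)$ be closed under embeddings, and let $N\ge256(n+1)/(\delta\Delta^2)$. Suppose that some $b$-bit summary $(\ell,\epsilon)$-preserves $\mathcal C_N$. Take $k$ as in (9), and let the entries of $r_1,\dots,r_k\in\mathbb R^n$ be independent uniform signs, or independent standard normals. Then the summary $x\mapsto(Q(r_i\cdot x))_{i\le k}$ $(\ell+\Delta,\ 2\epsilon(1-\epsilon)+\delta)$-preserves $\mathcal C_n$.*

**Proof:** Let $A$ have $N$ independent rows of this kind. Condition (a) of Lemma 4 is clear. Condition (b) holds because the even moments of $r_1\cdot x$ are at most those of a standard normal variable (Arriaga & Vempala, 2006, Claim 1).

For (c), take a polar decomposition $A/\sqrt N=UH$, with $H=(A^TA/N)^{1/2}$. Since $|s-1|\le|s^2-1|$ for $s\ge0$,

$$\mathsf E\|Ax/\sqrt N-Ux\|^2\le\mathsf E\|(H^2-\mathrm{Id})x\|^2=\frac{\mathsf E[\|r_1\|^2(r_1\cdot x)^2]-\|x\|^2}{N}\le\frac{n+1}N .$$

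Markov's inequality gives (c), and Lemma 4 applies. □

### 4.4. Polynomial threshold functions

Let $\mathcal P_{n,d}$ be the class of concepts $\mathrm{sign}\,P$, where $P$ is a polynomial of degree at most $d$ on $\mathbb R^n$. Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

**Theorem 5.** *For every $d\ge2$ there is an $\ell_d>0$ such that the following hold.*

1. *For $0<\ell\le1$, some summary of at most $C_d\,\ell^{-2d}\,n^{1-1/d}$ bits $(\ell,1/10)$-preserves $\mathcal P_{n,d}$.*
2. *For $\ell\le\ell_d$ and large $n$, every summary that $(\ell,1/10)$-preserves $\mathcal P_{n,d}$ has at least $c_d\,n^{1-1/d}$ bits.*

By Corollary 1, Rounded Projection attains this order for fixed $\ell$ and $d$. For $d=2$, the order $\sqrt n$ is familiar from Raz (1999) and Gavinsky et al. (2007). The upper bound uses the random sign sketch of Kremer, Nisan and Ron (1999), with a variance calculation in the spirit of Aaronson and Ambainis (2015). The lower bound uses the second-moment calculation for spiked tensors (Montanari, Reichman & Zeitouni, 2015).

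**Proof:** *Part 1.* We first turn robustness into a lower bound on the value of a polynomial. Let $f=\mathrm{sign}\,P$ with $P\ne0$. Scale $P$ so that $\max_{B_n}|P|=|P(z)|=1$, where $z\in B_n$. Define

$$\tilde P(x)=\int_0^1P\big(x+\tfrac{\ell s}2(z-x)\big)\,ds .$$

This polynomial has degree at most $d$ and is bounded by 1 on $B_n$.

Suppose that $x$ is $\ell$-robust, and call the integrand $\varphi(s)$. Then $f(x)\tilde P(x)=\int_0^1|\varphi|$. All norms on univariate polynomials of degree at most $d$ are equivalent, so the coefficients of $\varphi$ are at most $C_d\int_0^1|\varphi|$ in absolute value. Since $|\varphi(2/\ell)|=1$,

$$f(x)\tilde P(x)\ge c_d\,\ell^d.\tag{10}$$

Write $\tilde P(x)=\sum_{j=0}^dT_j(x,\dots,x)$ with $T_j$ symmetric and $j$-linear. By the same equivalence of norms on lines through the origin, followed by polarization, $|T_j|\le C_d$ on unit vectors.

Let $x^+=(x,\sqrt{1-\|x\|^2})$. The summary consists of $dm$ bits $\mathrm{sign}(r\cdot x^+)$, for independent standard normal $r\in\mathbb R^{n+1}$, divided into $d$ groups of $m$. In group $i$, average the vectors $\sqrt{\pi/2}\ \mathrm{sign}(r\cdot x^+)\,r$ and drop the last coordinate. The result is $x+\xi_i$, where the $\xi_i$ are independent, with mean zero and covariance at most $(2/m)\,\mathrm{Id}$.

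Estimate $\tilde P(x)$ by $\sum_jT_j(x+\xi_1,\dots,x+\xi_j)$. The error is a sum of at most $2^{d+1}$ terms, each an $s$-linear form in $s$ distinct vectors $\xi_i$, for some $1\le s\le d$. Each form is bounded by $C_d$ on unit vectors. Fixing all indices but one shows that its squared coefficients sum to at most $C_d\,n^{s-1}$. Its second moment is therefore at most $C_d\,n^{s-1}(2/m)^s$.

Take $m=\lceil Mn^{1-1/d}\rceil$ with $M\ge2$. The mean squared error of the estimate is then at most $C_d/M$. By (10) and Chebyshev's inequality, a suitable $M=C_d\,\ell^{-2d}$ makes its sign correct with probability at least $9/10$.

*Part 2.* Let $\eta>0$ be a constant chosen below. Take $\Sigma=\{-1,1\}$, $N=n$, $h=\lfloor\eta n/6\rfloor$ and $n_0=n-6h$. Let $X\in\{-1,1\}^{n_0}$ and $Y\in\{-1,1\}$ be independent and uniform, and put $u=X/\sqrt{n_0}$. Define the tensor

$$T=\kappa\sqrt{n_0}\;Y\,u^{\otimes d}+G,\qquad 2^{d-1}\kappa^2=1/100,$$

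where $G$ has independent standard normal entries. Let $P(x)=\langle T,(x_1,\dots,x_{n_0})^{\otimes d}\rangle$.

A union bound over a $1/(2d)$-net of the sphere in each argument shows that, with probability $1-o(1)$, the multilinear form $G$ is bounded by $C_d\sqrt{n_0}$ on unit vectors. Also $|\langle G,u^{\otimes d}\rangle|\le\kappa\sqrt{n_0}/2$ with probability $1-o(1)$. When both hold, $YP(u,0)\ge\kappa\sqrt{n_0}/2$, and $P$ is $C_d\sqrt{n_0}$-Lipschitz on the ball of radius 2. Hence $(u,0)$ is $2\ell_d$-robust for $\mathrm{sign}\,P$, with label $Y$, for a constant $0<\ell_d\le1/2$ that does not depend on $\eta$.

Set $\eta=\ell_d^2/2$. Append a random padding to $X$ and divide by $\sqrt n$. The resulting unit vector is at squared distance $2-2\sqrt{n_0/n}\le2\eta$ from $(u,0)$, so it is $\ell_d$-robust.

Suppose that a $b$-bit summary $(\ell,1/10)$-preserves $\mathcal P_{n,d}$, with $\ell\le\ell_d$. Form $Z$ as in Theorem 1. Conditioning on $T$, $\pi$ and the two events above, we obtain

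$$\mathrm{err}(Y\mid T,\pi,\omega,S_\omega(Z/\sqrt n))\le1/10+o(1).$$

Apply Theorem 1 for each fixed $(T,\omega)$, with $\delta=1/100$. By (1), for large $n$ a random set $I$ of fixed size at most $C_d\,b$ satisfies

$$\mathrm{err}(Y\mid T,I,X_I)<1/5.\tag{11}$$

We show that (11) is impossible if $|I|\le n_0^{1-1/d}$. Fix $Y$, $I$ and $X_I$. Let $u,u'$ be independent draws of $u$ given these values. The chi-squared divergence of the conditional law of $T$ from the law of $G$ satisfies

$$1+\chi^2=\mathsf E\exp\big(\kappa^2n_0(u\cdot u')^d\big).$$

Here $u\cdot u'=|I|/n_0+\zeta$, where $n_0\zeta$ is a sum of at most $n_0$ independent signs. As $|\zeta|\le1$ and $d\ge2$, we have $n_0(u\cdot u')^d\le2^{d-1}(1+n_0\zeta^2)$. Comparison with normal moments gives

$$1+\chi^2\le e^{1/100}(1-2/100)^{-1/2}<1.04 .$$

So for either value of $Y$, the law of $T$ is within total variation distance $1/10$ of the law of $G$. Since $Y$ is independent of $(I,X_I)$, the error in (11) is at least $2/5$, a contradiction. Hence $C_d\,b>n_0^{1-1/d}$. □

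The lower bound for $d=2$ also holds for ellipsoids. In the proof, replace $P$ by $1-\|x\|^2+P(x)/(C\sqrt{n_0})$ for a large constant $C$. This changes only the constant $\ell_2$. Thus robust ellipsoids need summaries of $\Omega(\sqrt n)$ bits, whereas robust balls survive projection to a dimension independent of $n$.

## 5. Discussion

### 5.1. The first stage of categorization

The work of Arriaga and Vempala shows that a layer of random neurons is adequate for certain categories. Theorems 3 and 4 give a reason to use such a layer without knowing the categories. If their orientation in stimulus space cannot be anticipated, and they tolerate a fixed amount of noise, then no design saves more than a constant factor in length, apart from the slack in robustness. Conversely, when rounded projection fails on a class, every much shorter summary fails too.

Both assumptions are needed. Without invariance, a class may consist of one concept, which has a one-bit summary; yet by Theorem 5 a short rounded projection fails on some single polynomial threshold function. Without robustness, the concepts "$x=a$" on $\{0,1\}^n$ are preserved by a hash of constant length, while sampling needs $\Omega(n)$ attributes. So a designed or learned representation can be much shorter than a random one only by exploiting preferred directions or fine distinctions.

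These conclusions concern the information that a summary retains. We have not shown that the decoder for the projection is as fast, or as easy to learn, as the decoder for the summary it replaces.

### 5.2. Open problems

What is the right power of $1/\ell$ in Corollary 1? It is at least 2. The ball of radius $1/2$ about the origin has a one-bit summary, but for large $n$ a random projection needs $\Omega(\ell^{-2})$ dimensions to estimate length to within $O(\ell)$. Our exponent 7 comes from discretizing the attributes.

Does Theorem 4 hold with $N=n$? Finally, if a class can be learned in polynomial time from some summary, can it be learned in polynomial time from a random projection of comparable length?

## References

Aaronson, S., & Ambainis, A. (2015). Forrelation: A problem that optimally separates quantum from classical computing. In *Proc. of STOC*.

Alon, N., & Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. In *Proc. of FOCS*.

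Andoni, A., Krauthgamer, R., & Razenshteyn, I. (2015). Sketching and embedding are equivalent for norms. In *Proc. of STOC*.

Arriaga, R. I., & Vempala, S. (2006). An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, *63*, 161–182.

Bun, M., Doriguello, J. F., Kallaugher, J., & Voronova, N. (2026). Characterizing quantum advantage for generalizations of the Boolean hidden matching problem. arXiv:2610.06789.

Doriguello, J. F., & Montanaro, A. (2020). Exponential quantum communication reductions from generalisations of the Boolean hidden matching problem. In *Proc. of TQC*.

Evans, W. S., & Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, *45*, 2367–2373.

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., & de Wolf, R. (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *Proc. of STOC*.

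Ghazi, B., Kamath, P., & Sudan, M. (2016). Communication complexity of permutation-invariant functions. In *Proc. of SODA*.

Hosseini, K., Lovett, S., & Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. In *Proc. of CCC*.

Joag-Dev, K., & Proschan, F. (1983). Negative association of random variables, with applications. *Annals of Statistics*, *11*, 286–295.

Kannan, S., Mossel, E., & Yaroslavtsev, G. (2016). Linear sketching over $\mathbb F_2$. arXiv:1611.01879.

Kremer, I., Nisan, N., & Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*, *8*, 21–49.

Larsen, K. G., & Nelson, J. (2017). Optimality of the Johnson–Lindenstrauss lemma. In *Proc. of FOCS*.

Li, Y., Nguyen, H. L., & Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. In *Proc. of STOC*.

Montanari, A., Reichman, D., & Zeitouni, O. (2015). On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In *Proc. of NIPS*.

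Polyanskiy, Y., & Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

Raz, R. (1999). Exponential separation of quantum and classical communication complexity. In *Proc. of STOC*.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, *16*, 243–258.

Verbin, E., & Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. In *Proc. of SODA*.
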